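\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\operatorname{cut}}

\title{A Short Proof for Learning the Inverse Temperature of\\ Hard-Constrained Ising Models from One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the inverse temperature of an Ising model on $n$ spins, conditioned to satisfy a $k$-SAT formula, from a single sample. Suppose the graph has maximum degree $\Delta$ and each variable lies in at most $d$ clauses. The main theorem of [Chauhan and Panageas, ICLR '26] states that error $\mathcal O(\Delta^3/\sqrt n)$ is attainable in nearly linear time when $k\gtrsim\Delta^3\log(d^2k)$. We give a short, self-contained proof, which needs only $k\gtrsim\log(d^2k)$.

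The proof rests on two observations. If the pseudolikelihood is taken over edges instead of vertices, then each of its terms is strongly convex at every configuration. Also, the induction behind the Lov\'asz Local Lemma applies to the Ising measure directly, without a reduction to a product measure. The rest is one second-moment computation and Markov's inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

The Ising model is a distribution on $\{-1,1\}^n$ in which spins interact along the edges of a graph, with a strength set by the inverse temperature $\beta$. Chatterjee \cite{Cha07} showed that the pseudolikelihood method of Besag \cite{Bes75} can recover $\beta$ from one sample, even at low temperature. Hard constraints make this more difficult. They can freeze the spins, and the sample may then carry no information about $\beta$ \cite{GKK24}.

Chauhan and Panageas \cite{CP26} showed that estimation remains possible when the constraints form a $k$-SAT formula with wide enough clauses. They first construct an independent set of the graph that meets every clause many times, and then condition on its complement so that results for product measures apply. This step accounts for much of their proof, and for a factor $\Delta^3$ in the clause width. It suggests the following question.
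\begin{center}
\emph{Can the truncated Ising model be analyzed directly, without passing to a product measure?}
\end{center}

\subsection{Our Results}

We show that it can. Let $G=([n],E)$ be a graph of maximum degree $\Delta$. Let $A$ be a symmetric matrix with $A_{ij}=\pm1/\Delta$ on edges and $A_{ij}=0$ elsewhere. The Ising measure is
\begin{equation}\label{eq:model}
\mu_\beta(\sigma)\propto\exp\Big(\beta\sum_{\{i,j\}\in E}A_{ij}\sigma_i\sigma_j\Big),\qquad\sigma\in\{-1,1\}^n.
\end{equation}
Let $\Phi$ be a CNF formula in which each clause has $k$ distinct variables and each variable lies in at most $d\ge1$ clauses. Let $S$ be its set of satisfying assignments. The \emph{truncated Ising model} is $\Pr_{\beta,S}=\mu_\beta(\,\cdot\mid S)$. The learner knows $A$, $\Phi$ and a constant $B>|\beta^*|$, and sees one sample from $\Pr_{\beta^*,S}$.

The main theorem of \cite{CP26} assumes that $G$ is connected, $n$ is large, $\Delta=o(n^{1/6})$, and
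\begin{equation}\label{eq:CP}
k\ge\frac{4\Delta^3\,(1+\log(d^2k+1))}{\log(1+e^{-2B})}.
\end{equation}
It asserts that some $\mathcal O(\Delta^3n\log n)$-time algorithm estimates $\beta^*$ to within $c\Delta^3/\sqrt n$ with probability $99\%$, where $c$ does not depend on $n,\Delta,d,k$. We prove this under a weaker hypothesis.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
If $G$ is connected and $k\gtrsim\log(d^2k)$, then from one sample we can compute, in nearly linear time, an estimate that is within $\mathcal O(\Delta^3/\sqrt n)$ of $\beta^*$ with probability $99\%$. The implied constants depend only on $B$.
\end{theorem}

\begin{remark*}[The constant]
We obtain $c=300e^{4B}$. The second-derivative bound proved in \cite{CP26} contains a factor $(kd)^{-2}$, which passes into the error. Our bounds have no such factor, so $c$ is independent of $k$ and $d$, as their theorem asserts.
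\end{remark*}

\begin{remark*}[Normalization]
In \eqref{eq:model} each edge is counted once. This is the convention of the conditional probabilities and the pseudolikelihood in \cite[Section 2.2]{CP26}, and it is the one that produces $e^{-2B}$ in \eqref{eq:CP}. The density displayed in that paper, $\exp(\beta\sigma^\top A\sigma)$, counts each edge twice. Our results apply to it with $B$ replaced by $2B$. Appendix \ref{app:norm} shows that some adjustment is necessary: with doubled edges and \eqref{eq:CP} unchanged, the statement is false.
\end{remark*}

\subsection{Technical Overview}

As in \cite{Cha07,GKK24,CP26}, we minimize a convex objective, and we show that its first derivative at $\beta^*$ is small and its second derivative is large. We make three changes.

\emph{Edges replace vertices.} In the usual pseudolikelihood, the curvature of the term for vertex $i$ is of order $m_i(\sigma)^2$, where $m_i(\sigma)=\sum_jA_{ij}\sigma_j$. This can vanish at all vertices at once, as it does for the pattern $++--++--$ on a cycle. Ruling this out requires a separate concentration argument. We use the conditional law of the two endpoints of an edge instead. Their energy always contains the term $A_{ij}\sigma_i\sigma_j$, which the surrounding spins cannot cancel. The curvature of each term is therefore bounded below deterministically.

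\emph{The local lemma is applied to $\mu_\beta$ itself.} Its proof needs only an upper bound on the probability of violating a clause given the spins outside the clause. The Ising measure has such a bound at every temperature.

\emph{The second moment is expanded directly.} Two edges that are far apart in $G$ can be correlated only through a common clause. The correlation is bounded by the probability that an edge is constrained, and this probability is small enough to pay for the number of such pairs.

These changes remove the independent set construction, its Chernoff bound, the lemmas imported from \cite{GKK24}, the lower bound on the magnetizations $m_i$, and both exchangeable-pair arguments of \cite{CP26}. Sections \ref{sec:prelim} and \ref{sec:main} contain the whole proof of Theorem \ref{thm:main}.

\subsection{Related Work}

The closest work is \cite{CP26}, and we know of no other proof of its theorem. Single-sample estimation under hard constraints was studied by Bhattacharya and Ramanan \cite{BR21}. Galanis, Kalavasis and Kandiros \cite{GKK24} treated product measures truncated by a $k$-SAT formula. Galanis, Goldberg and Zhang \cite{GGZ25} simplified that analysis by applying the local lemma directly to the clauses that witness non-flippability. Corollary \ref{cor:flip} uses the same kind of witness, and like them we optimize by bisection.

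Our tools are classical. Pseudolikelihoods over blocks of sites appear in \cite{HO02,OJG11}, where the aim is statistical efficiency. Conditional centering of the score is a standard device; see \cite{CJ98,Deb25}. Lemma \ref{lem:lll} is the induction of Erd\H os and Lov\'asz \cite{EL75}. Erd\H os and Spencer \cite{ES91} observed that conditional bounds can replace independence in it, and its use for bounding other events under the conditioned measure appears in \cite{HSS11}. The single-spin bound that we feed into it is also standard \cite{Bre15}. Our contribution is to combine these tools into a short proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\mu=\mu_{\beta^*}$ for the untruncated measure, and $\Pr$ and $\E$ for probability and expectation under $\Pr_{\beta^*,S}$. The restrictions of $\sigma$ to $T\subseteq[n]$ and to its complement are $\sigma_T$ and $\sigma_{-T}$. Edges $f,g$ are two-element subsets of $[n]$, and $N(i)$ is the neighborhood of $i$ in $G$. A clause \emph{meets} $T$ if it has a variable in $T$. Put
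\[
m=|E|,\qquad p=\frac1{1+e^{-2B}}\ge\frac12,\qquad\varepsilon=16\,d\,p^k,\qquad\kappa=\frac{e^{-4B}}{\Delta^2}.
\]
An edge $f$ is \emph{flippable} in $\sigma$ if every clause meeting $f$ has a true literal whose variable is outside $f$. Let $I_f$ be the indicator of this event. It is a function of $\sigma_{-f}$.

\subsection{Maximum Pseudo-Likelihood Estimation over Edges}

Fix an edge $f=\{i,j\}$ and the spins $\sigma_{-f}$. Under $\mu_\beta$, the conditional law of $\sigma_f=(\sigma_i,\sigma_j)$ is $\pi_\beta(s,t)\propto e^{\beta h(s,t)}$, where
\[
h(s,t)=A_{ij}\,st+as+bt,\qquad a=\sum_{l\notin f}A_{il}\sigma_l,\qquad b=\sum_{l\notin f}A_{jl}\sigma_l.
\]
At most $2\Delta$ edges touch $f$, so $|h|\le2$. Let $\ell_f(\beta)=-\log\pi_\beta(\sigma_f)$. Differentiating gives
\begin{equation}\label{eq:derivs}
\ell_f'(\beta)=\E_{\pi_\beta}[h]-h(\sigma_f)\in[-4,4],\qquad\ell_f''(\beta)=\operatorname{Var}_{\pi_\beta}(h)\in[0,4].
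\end{equation}
Our objective is the convex function
\[
\phi(\beta)=\sum_{f\in E}I_f\,\ell_f(\beta).
\]

\subsection{An Auxiliary Lemma}

We identify a set $\Psi$ of clauses with the event that all of them are satisfied.

\begin{lemma}[Local lemma for the Ising measure]\label{lem:lll}
Suppose $4dkp^k\le1$. For every $\Psi\subseteq\Phi$, every $T\subseteq[n]$ with $|T|\le k$, and every $\tau\in\{-1,1\}^T$,
\[
\mu(\sigma_T=\tau,\ \Psi)\le2p^{|T|}\mu(\Psi).
\]
\end{lemma}

\begin{proof}
We use induction on $|\Psi|$. Let $\Psi_0$ consist of the clauses of $\Psi$ that do not meet $T$. Since $|m_i(\sigma)|\le1$, for $s=\pm1$ we have
\[
\mu(\sigma_i=s\mid\sigma_{-i})=\big(1+e^{-2\beta^*s\,m_i(\sigma)}\big)^{-1}\le p.
\]
The event $\Psi_0$ depends only on $\sigma_{-T}$, so applying this bound to the spins of $T$ one at a time gives
\[
\mu(\sigma_T=\tau,\ \Psi)\le\mu(\sigma_T=\tau,\ \Psi_0)\le p^{|T|}\mu(\Psi_0).
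\]
It remains to show that $\mu(\Psi_0)\le2\mu(\Psi)$. This is trivial if $\Psi_0=\Psi$, which covers the base case. Otherwise the induction hypothesis applies to $\Psi_0$. There are at most $dk$ clauses in $\Psi\setminus\Psi_0$, and each is violated by exactly one assignment of its $k$ variables. Hence
\[
\mu(\Psi)\ge\mu(\Psi_0)-dk\cdot2p^k\mu(\Psi_0)\ge\tfrac12\mu(\Psi_0).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:flip}
If $4dkp^k\le1$, then $\Pr[I_f=0]\le\varepsilon$ for every edge $f$.
\end{corollary}

\begin{proof}
If $I_f=0$, then one of the at most $2d$ clauses meeting $f$ has all of its literals outside $f$ false. There are at least $k-2$ such literals. Lemma \ref{lem:lll} with $\Psi=\Phi$ gives $\Pr[I_f=0]\le2d\cdot2p^{k-2}\le16dp^k$.
\end{proof}

\section{Learning Truncated Ising Models}\label{sec:main}

\begin{assumption}\label{asmp}
The graph $G$ is connected, $n\ge3$, $|\beta^*|<B$, and
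\begin{equation}\label{eq:width}
k\ge\frac{9+\log(d^2k)}{\log(1+e^{-2B})}.
\end{equation}
\end{assumption}

Such a graph has $\Delta\ge2$, so \eqref{eq:CP} implies \eqref{eq:width}. Condition \eqref{eq:width} says that $d^2kp^k\le e^{-9}$. Thus Corollary \ref{cor:flip} applies, and
\begin{equation}\label{eq:eps}
\varepsilon\le\frac1{500\,dk}.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption \ref{asmp}, there is an algorithm that, given one sample $\sigma\sim\Pr_{\beta^*,S}$, returns $\hat\beta$ with
\[
\Pr\left[|\hat\beta-\beta^*|\le\frac{300\,e^{4B}\Delta^3}{\sqrt n}\right]\ge99\%.
\]
It reads $\Phi$ once and performs $\mathcal O(\Delta n\log n)$ further operations.
\end{theorem}

\begin{remark*}[The algorithm]
While reading $\Phi$, record for each clause the set of variables that satisfy it, if that set has size one or two. An edge is flippable exactly when it contains no recorded set, so a radix sort finds all the $I_f$ in linear time. Next compute all the $m_i(\sigma)$. For each edge, $a=m_i(\sigma)-A_{ij}\sigma_j$ and $b=m_j(\sigma)-A_{ij}\sigma_i$, so one evaluation of $\phi'$ costs $\mathcal O(m)=\mathcal O(\Delta n)$.

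Now bisect $[-B,B]$. Keep the left half if $\phi'$ is positive at the midpoint, and the right half otherwise. After $\mathcal O(\log n)$ steps the interval has length at most $n^{-1/2}$, and we return its midpoint $\hat\beta$.

The running time in \cite{CP26} counts only the operations made after flippability has been determined. By that count ours is $\mathcal O(\Delta n\log n)$. Appendix \ref{app:alg} shows that under \eqref{eq:CP} the same bound is attainable when every access to $\Phi$ is counted too.
\end{remark*}

\subsection{Roadmap for Proving Theorem \ref{thm:main}}

The following standard fact reduces the theorem to two derivative bounds.

\begin{lemma}\label{lem:road}
If $F''\ge\lambda>0$ on $[-B,B]$, then the bisection above, applied to $F$, returns $\hat\beta$ with $|\hat\beta-\beta^*|\le|F'(\beta^*)|/\lambda+n^{-1/2}$.
\end{lemma}

\begin{proof}
The minimizer $x$ of $F$ on $[-B,B]$ stays in the current interval, so $|\hat\beta-x|\le n^{-1/2}$. By optimality, $F'(x)(x-\beta^*)\le0$. Therefore
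\[
\lambda(x-\beta^*)^2\le\big(F'(x)-F'(\beta^*)\big)(x-\beta^*)\le|F'(\beta^*)|\,|x-\beta^*|.\qedhere
\]
\end{proof}

\subsection{Analysis of the First Derivative}

\begin{lemma}\label{lem:first}
Under Assumption \ref{asmp}, $\E[\phi'(\beta^*)^2]\le33\Delta^2m$.
\end{lemma}

\begin{proof}
Put $Y_f=\ell_f'(\beta^*)$ and $X_f=I_fY_f$. Then $\phi'(\beta^*)=\sum_fX_f$ and $|X_f|,|Y_f|\le4$. If $\sigma\in S$ and $f$ is flippable, then all four values of $\sigma_f$ keep $\sigma$ in $S$. In that case the truncated law of $\sigma_f$ given $\sigma_{-f}$ is exactly $\pi_{\beta^*}$. By \eqref{eq:derivs}, $\E[X_f\mid\sigma_{-f}]=0$, and so
\begin{equation}\label{eq:orth}
\E[X_fW]=0\quad\text{for every function $W$ of $\sigma_{-f}$.}
\end{equation}
Fix $f=\{i,j\}$ and divide the edges $g$ into three classes.
\begin{enumerate}
\item \emph{Edges with an endpoint in $N(i)\cup N(j)$.} This set of vertices contains $i$ and $j$. There are at most $2\Delta^2$ such edges, and each has $\E[X_fX_g]\le16$. For every other edge $g$, the variable $Y_g$ is a function of $\sigma_{-f}$.
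\item \emph{Other edges for which some clause meets both $f$ and $g$.} There are at most $2dk\Delta$ of these. By \eqref{eq:orth}, $\E[X_fY_g]=0$. Corollary \ref{cor:flip} then gives
\[
\E[X_fX_g]=-\E[X_fY_g(1-I_g)]\le16\varepsilon.
\]
\item \emph{All remaining edges.} Here both $Y_g$ and $I_g$ are functions of $\sigma_{-f}$, so $\E[X_fX_g]=0$.
\end{enumerate}
By \eqref{eq:eps}, $\sum_g\E[X_fX_g]\le32\Delta^2+32dk\Delta\varepsilon\le33\Delta^2$. Now sum over $f$.
\end{proof}

\subsection{Second Derivative Bound}

\begin{lemma}\label{lem:second}
For every $\sigma$, every edge $f$ and every $|\beta|\le B$, we have $\ell_f''(\beta)\ge\kappa$. Consequently, under Assumption \ref{asmp}, with probability at least $1-2\varepsilon$ we have $\phi''\ge\kappa m/2$ on all of $[-B,B]$.
\end{lemma}

\begin{proof}
Since $|\beta h|\le2B$, each of the four values of $\pi_\beta$ is at least $e^{-4B}/4$. Let $\bar h=\E_{\pi_\beta}[h]$. The functions $1,s,t,st$ are orthonormal under the uniform measure on $\{-1,1\}^2$, so
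\begin{equation}\label{eq:curv}
\ell_f''(\beta)\ge\frac{e^{-4B}}4\sum_{s,t=\pm1}(A_{ij}st+as+bt-\bar h)^2=e^{-4B}(A_{ij}^2+a^2+b^2+\bar h^2)\ge\kappa.
\end{equation}
By Corollary \ref{cor:flip} and Markov's inequality, at least half of the edges are flippable with probability at least $1-2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:first} and Markov's inequality, $|\phi'(\beta^*)|\le100\Delta\sqrt m$ except with probability at most $0.0033$. By Lemma \ref{lem:second} and \eqref{eq:eps}, $\phi''\ge\kappa m/2$ on $[-B,B]$ except with probability at most $0.004$. When both bounds hold, Lemma \ref{lem:road} and $m\ge n/2$ give
\[
|\hat\beta-\beta^*|\le\frac{200\,e^{4B}\Delta^3}{\sqrt m}+\frac1{\sqrt n}\le\frac{300\,e^{4B}\Delta^3}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{remark*}[A better rate]
Divide each $\ell_f$ by $r_f=(A_{ij}^2+a^2+b^2)^{1/2}\ge1/\Delta$. This weight depends only on the spins outside $f$ that are adjacent to $f$. Since $|h|\le\sqrt3\,r_f$, we still have $|\ell_f'|/r_f\le4$, so the proof of Lemma \ref{lem:first} is unchanged. By \eqref{eq:curv}, $\ell_f''/r_f\ge e^{-4B}/\Delta$. The weighted estimator therefore satisfies Theorem \ref{thm:main} with $\Delta^2$ in place of $\Delta^3$.
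\end{remark*}

\section*{Conclusion and Future Work}

Taking the pseudolikelihood over edges, and applying the local lemma to the Ising measure itself, gives a short proof of the theorem of Chauhan and Panageas with a clause width that does not depend on the graph. Two questions remain. (i) For product measures, the condition in \cite{GGZ25} involves $dk$ instead of $d^2k$, with an error constant that depends on $d$ and $k$. Is $d^2$ needed for a constant that is uniform in $d$ and $k$? (ii) What is the optimal dependence of the error on $\Delta$ under \eqref{eq:width}?

\appendix

\section{An Algorithm That Does Not Read the Whole Formula}\label{app:alg}

Theorem \ref{thm:main} does not depend on either appendix. They deal with two stricter readings of the statement in \cite{CP26}.

Reading $\Phi$ takes $\mathcal O(dn)$ time, which can exceed $\Delta^3n\log n$ when $d$ is large. This cost can be avoided by testing only a random subset of the edges.

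\begin{proposition}
Suppose that Assumption \ref{asmp} and \eqref{eq:CP} hold, and that $\Phi$ is stored with a list of the clauses containing each variable. Then a randomized algorithm attains the guarantee of Theorem \ref{thm:main} in $\mathcal O(\Delta n\log n)$ operations, including all accesses to $\Phi$.
\end{proposition}

\begin{proof}
Select each edge independently with probability $\rho=1/(dk)$, and let $\xi_f$ indicate that $f$ is selected. Abort if more than $1000\rho m$ edges are selected, which has probability at most $0.001$. Otherwise compute $I_f$ for the selected edges. This costs $\mathcal O(dk)$ per edge and $\mathcal O(m)$ in total. Then apply the bisection to
\[
F=\sum_f(1-R_f)\,\ell_f,\qquad R_f=\xi_f(1-I_f)/\rho.
\]
Given $\sigma$, the $R_f$ are independent, with mean $1-I_f$ and variance at most $(1-I_f)/\rho$. Hence
\[
\E[F'(\beta^*)^2]\le\E[\phi'(\beta^*)^2]+16m\varepsilon/\rho\le34\Delta^2m,
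\]
and $|F'(\beta^*)|\le100\Delta\sqrt m$ except with probability at most $0.0034$.

By \eqref{eq:derivs} and \eqref{eq:curv}, $F''\ge\kappa m-4\sum_fR_f$ on $[-B,B]$. Since $\E\sum_fR_f\le\varepsilon m$, this is at least $\kappa m/2$ except with probability at most $8\varepsilon/\kappa$. Condition \eqref{eq:CP} gives $k\ge\Delta e^{2B}$ and $p^k\le(ed^2k)^{-32}$, so $8\varepsilon/\kappa\le128\,dk^2p^k<0.001$. The three failure probabilities sum to less than $0.01$, and Lemma \ref{lem:road} finishes the proof as before.
\end{proof}

\section{The Normalization of the Model}\label{app:norm}

Here we show that \eqref{eq:CP} must be read with the convention \eqref{eq:model}. The example forbids all low-energy excitations, as do the lower bounds of \cite{GGZ25}, and counts them by Peierls' argument.

\begin{proposition}
Use the density proportional to $\exp(\beta\sigma^\top A\sigma)\mathbf 1\{\sigma\in S\}$, and take $B=25$ and $\Delta=5$. For every sufficiently large perfect square $k$, there are a $d$ satisfying \eqref{eq:CP} and connected instances with arbitrarily large $n$ for which the following holds. If an estimator has error at most $c\Delta^3/\sqrt n$ with probability $99\%$ for all $|\beta^*|<B$, then $c\ge\sqrt k/400$.
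\end{proposition}

\begin{proof}
For a configuration $x$ on the $\sqrt k\times\sqrt k$ torus, let $\cut(x)$ be the number of edges whose endpoints disagree. These edges determine $x$ up to sign. Their duals split into edge-disjoint cycles of length at least $4$, and there are at most $k4^l$ cycles of length $l$. With $\eta=512e^{-72}$, it follows that
\[
\sum_xe^{-18\cut(x)}\le2\exp\Big(k\sum_{l\ge4}(4e^{-18})^l\Big)\le2e^{\eta k}.
\]
Forbid each $x$ with $0<\cut(x)\le2\eta k$ by one clause of width $k$. By the display, the number of clauses is $d\le2e^{37\eta k}$. The numerator in \eqref{eq:CP} is then at most $37000\eta k+\mathcal O(\log k)$. Since $37000\eta<e^{-50}/100$, condition \eqref{eq:CP} holds for large $k$.

Give each surviving $x$ the weight $e^{-\theta\cut(x)}$, where $\theta\ge19$. The two constant configurations have weight $1$ each. By the display, the others have total weight at most $2e^{-\eta k}$. So the variance of $\cut$ is at most $4k^2e^{-\eta k}\le3/4$ for large $k$.

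Join $N\ge2$ copies of this constrained torus in a chain, using $N-1$ vertex-disjoint bridges, and put $A_{ij}=1/5$ on all edges. Then $n=Nk$, and the density is proportional to $e^{-\theta\cut(\sigma)}\mathbf 1\{\sigma\in S\}$ with $\theta=4\beta/5$. Negating one copy preserves its constraints and its internal cut. The cuts of the copies and of the bridges are therefore independent, and $\operatorname{Var}_\theta(\cut)\le N$ for all $\theta\ge19$.

This variance is the second derivative of the log-partition function. Hence the laws at $\theta=19$ and $\theta=19+1/(2\sqrt N)$ have Kullback--Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The corresponding values of $\beta$ lie in $(-B,B)$ and differ by $\frac58\sqrt{k/n}$. If $c<\sqrt k/400$, the intervals of radius $125c/\sqrt n$ around them are disjoint. The estimator would then force the total variation distance to be at least $0.98$, a contradiction.
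\end{proof}

\end{document}
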